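# TIGHT APPROXIMATION THRESHOLDS FOR OPTION SELECTION VIA THE LEVIN LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decomposition-based methods for option discovery keep the subset of their candidate options that minimizes the Levin loss on a set of trajectories. This selection problem is known to be NP-hard when the number of primitive actions grows with the input. In this paper, we determine how well it can be approximated for every fixed number $a\ge2$ of primitive actions. Let $N$ be the total length of the trajectories and $H$ the length of the longest one. For every constant $c$, the problem is NP-hard to approximate within $a^{cN\log\log N/\log N}$, even with one trajectory. No exponent of larger order is NP-hard unless NP has subexponential algorithms. In polynomial time, we achieve the ratios $a^{\varepsilon N}$ and $\varepsilon a^H$ for every $\varepsilon>0$. Under standard assumptions of parameterized complexity, $\varepsilon$ cannot tend to zero in either ratio. In particular, as a function of $H$, selecting no options has the best polynomial-time guarantee up to a constant factor.

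## 1 INTRODUCTION

An agent can carry behavior from one task to the next in the form of options (Sutton et al., 1999). An option lets the agent reproduce a long trajectory with fewer decisions, but it also adds an alternative to every decision. The Levin loss (Orseau et al., 2018) accounts for both effects. Alikhasi & Lelis (2024) used it in Dec-Options to select among options extracted from neural policies, and DIDEC (Anonymous, n.d.) uses it to select among masked networks. The first method searches greedily and the second by hill climbing.

Theorem 1 of the DIDEC paper shows that this problem, Levin loss subset selection (LLSS), is NP-hard. The theorem leaves two questions open. Its reduction uses polynomially many primitive actions, whereas domains such as ComboGrid have a handful. It also concerns exact optimization, so it does not say what guarantee an efficient selection procedure could offer.

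In this paper, we answer both questions. We show that, with two actions and one trajectory of length $N$, it is NP-hard to come within a factor $2^{cN\log\log N/\log N}$ of the optimal loss. For comparison, the empty subset is always within a factor $2^N$. We also give an algorithm that trades running time for accuracy and shows that this exponent has the right order. Two further reductions locate the polynomial-time thresholds in terms of the total length and of the longest trajectory.

The difficulty on both sides is that LLSS has no budget. A lower bound must handle subsets of every size, including those much larger or much smaller than the intended solution. An algorithm may select more options than the optimum does, but it pays for them once per decision, so the excess must be tightly controlled.

## 2 PROBLEM FORMULATION

An instance consists of $a\ge2$ primitive actions, nonempty trajectories $\mathcal T_1,\dots,\mathcal T_m$ of observation-action pairs, and a set $\Omega$ of $n$ options. We call a position in a trajectory a *step*, and write $N=\sum_i|\mathcal T_i|$ and $H=\max_i|\mathcal T_i|$.

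An option runs a deterministic policy for a fixed number $b$ of steps. An *occurrence* of the option is an interval of $b$ consecutive steps of one trajectory on which the policy returns the recorded actions. For an occurrence $e$, we write $\omega(e)$ for its option, $|e|$ for its length, and $t\in e$ if it contains step $t$. Trajectories are given explicitly, and their occurrences can be listed in polynomial time. We denote the input size by $I$.

For $S\subseteq\Omega$, let $M_i(S)$ be the least number of *decisions* that generate $\mathcal T_i$, where a decision is a primitive action or a call to an option in $S$. Using an occurrence $e$ saves $|e|-1$ decisions, so

$$M_i(S)=|\mathcal T_i|-\max_P\sum_{e\in P}(|e|-1),\tag{1}$$

where $P$ ranges over families of pairwise disjoint occurrences in $\mathcal T_i$ of options in $S$. The dynamic program of Alikhasi & Lelis (2024) computes $M_i(S)$ in polynomial time.

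**Definition 1** (LLSS; Anonymous, n.d.)**.** *Find a subset $S\subseteq\Omega$ minimizing*

$$\mathcal L(S)=\sum_{i=1}^m|\mathcal T_i|\,(a+|S|)^{M_i(S)}.$$

We write $\mathrm{OPT}$ for the minimum. An algorithm has *ratio* $r$ if it always returns a subset with $\mathcal L(S)\le\max\{1,r\}\cdot\mathrm{OPT}$. Losses have polynomially many bits and can be compared exactly. We will use the bounds

$$\mathcal L(S)\ge N(a+|S|),\qquad \mathcal L(\emptyset)\le Na^H.\tag{2}$$

They show that the empty subset has ratio $a^{H-1}$. They also show that an optimal subset has fewer than $a^H$ options, so LLSS is solvable in polynomial time if both $a$ and $H$ are fixed.

## 3 APPROXIMATION THRESHOLDS

Let $\lambda(x)=\ln\ln x/\ln x$ for $x\ge16$, and let $\lambda(x)=\lambda(16)$ for smaller $x$. This function is nonincreasing and tends to zero. Let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{I^\delta})$. The assumptions $\mathrm{FPT}\ne\mathrm W[1]$ and $\mathrm{FPT}\ne\mathrm W[2]$ state that $k$-Clique and $k$-Set Cover, respectively, cannot be solved in time $f(k)I^{O(1)}$ for any computable $f$.

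**Theorem 1.** *Fix $a\ge2$ and constants $c,\varepsilon>0$. Let $g$ be any computable, nondecreasing, unbounded function from the positive integers to the positive integers.*

*(a) LLSS is NP-hard to approximate within $a^{cN\lambda(N)}$, even when $m=1$. If $F(N)/(N\lambda(N))\to\infty$, then approximating LLSS within $a^{F(N)}$ is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

*(b) The ratio $a^{\varepsilon N}$ is achievable in polynomial time. The ratio $a^{N/g(N)}$ is not, even when $m=1$, unless $\mathrm{FPT}=\mathrm W[1]$.*

*(c) The ratio $\varepsilon a^H$ is achievable in polynomial time. The ratio $a^H/g(H)$ is not, unless $\mathrm{FPT}=\mathrm W[2]$.*

Section 4 proves the upper bounds. The algorithms are deterministic, allow any number of trajectories, and also apply when $a$ is part of the input. Section 5 proves the lower bounds.

## 4 SELECTING OPTIONS BY ROUNDING

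We find small optimal subsets by enumeration. If an optimal subset has $k$ options and $k$ is large, then it makes only $O(N\ln a/\ln k)$ decisions per trajectory, since otherwise the empty subset would be better. We can therefore afford a subset that is larger by a factor polynomial in $\ln k$. To use this slack, we need a rounding procedure whose blow-up in size does not depend on $N$ or on the lengths of the options.

### 4.1 SUBSET SELECTION AS A LINEAR PROGRAM

We use a variable $x_\omega\in[0,1]$ for each option and a variable $y_e\ge0$ for each occurrence. For a family $\mathcal F$ of occurrences, let $y(\mathcal F)=\sum_{e\in\mathcal F}y_e$. For positive integers $k$ and $M$, the program $\mathrm{LP}(k,M)$ has the constraints

$$\begin{aligned}
\textstyle\sum_\omega x_\omega&\le k,\\
y(\{e:t\in e\})&\le1&&\text{for every step }t,\\
y(\{e:t\in e,\ \omega(e)=\omega\})&\le x_\omega&&\text{for every step }t\text{ and option }\omega,\\
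V_i:=\textstyle\sum_{e\text{ in }\mathcal T_i}y_e(|e|-1)&\ge|\mathcal T_i|-M&&\text{for every }i.
\end{aligned}$$

By Equation 1, the program is feasible whenever some subset $S$ has $|S|\le k$ and $\max_iM_i(S)\le M$.

We use the classical fact that a zero-one matrix whose ones are consecutive in each column is totally unimodular (Schrijver, 1986, Chapter 19). Thus the maximum in Equation 1 equals its fractional relaxation. Explicitly, if weights $z_e\ge0$ are supported on occurrences of options in $S$ and satisfy $\sum_{e\ni t}z_e\le1$ at every step, then

$$M_i(S)\le|\mathcal T_i|-\sum_{e\text{ in }\mathcal T_i}z_e(|e|-1).\tag{3}$$

### 4.2 FRACTIONAL SOLUTIONS TO SUBSETS

**Lemma 1.** *Given a feasible solution of $\mathrm{LP}(k,M)$ and an integer $Q\ge1$, one can compute in deterministic polynomial time a list of subsets, one of which satisfies*

$$|S|\le6Q^4k\qquad\text{and}\qquad\max_iM_i(S)\le M+27N/Q.$$

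*Proof.* We sample options, rescale the weights of their occurrences, and discard an occurrence when too much weight from occurrences at least as long passes through one of its steps.

**Sampling.** Choose a prime $q$ between $\max\{n,3\}$ and $2\max\{n,3\}$, and identify the options with distinct elements of $\mathbb F_q$. Let

$$p_\omega=\min\{1,(\lfloor qQ^4x_\omega\rfloor+1)/q\}.$$

Draw a uniformly random polynomial of degree at most two over $\mathbb F_q$. Put $\omega$ in $S$ if the value of the polynomial at $\omega$ lies in $\{0,\dots,qp_\omega-1\}$. The indicators $\xi_\omega$ of these events are 3-wise independent and have means $p_\omega$. Our list consists of all $q^3$ outcomes. The definition of $p_\omega$ gives

$$\mathbb E|S|\le Q^4k+1\le2Q^4k,\qquad x_\omega(1/p_\omega-1)\le Q^{-4}.\tag{4}$$

Hence, for any coefficients with $0\le c_\omega\le x_\omega$ and $\sum_\omega c_\omega\le1$, pairwise independence gives

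$$\operatorname{Var}\Big(\sum_\omega c_\omega\xi_\omega/p_\omega\Big)=\sum_\omega c_\omega^2(1/p_\omega-1)\le Q^{-4}.\tag{5}$$

Set $\hat y_e=y_e\,\xi_{\omega(e)}/p_{\omega(e)}$.

**Concentration along a chain.** Fix an option $\omega_0$ and condition on $\xi_{\omega_0}=1$. The other indicators keep their means and remain pairwise independent.

Let $\mathcal F$ be a family of occurrences that share a step. The coefficients $c_\omega=y(\{e\in\mathcal F:\omega(e)=\omega\})$ satisfy the conditions of Equation 5. By Equation 4, option $\omega_0$ contributes at most $c_{\omega_0}+1/Q$ to $\hat y(\mathcal F)$. Chebyshev's inequality for the remaining options gives

$$\Pr\big[\hat y(\mathcal F)>y(\mathcal F)+2/Q\ \big|\ \xi_{\omega_0}=1\big]\le Q^{-2}.\tag{6}$$

Now take a chain of such families, ordered by inclusion. For $j=1,\dots,Q$, let $\mathcal F_j$ be its largest member with $y(\mathcal F_j)\le j/Q$, if there is one. With conditional probability at least $1-1/Q$, the event in Equation 6 happens for no $\mathcal F_j$. Each member $\mathcal F$ of the chain is contained in $\mathcal F_j$ for $j=\max\{1,\lceil Qy(\mathcal F)\rceil\}$. Therefore, with this probability,

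$$\hat y(\mathcal F)\le y(\mathcal F)+3/Q\quad\text{for every member }\mathcal F\text{ of the chain}.\tag{7}$$

**Discarding occurrences.** Call $e$ *overloaded* if some step $t\in e$ satisfies

$$\hat y(\{f:t\in f,\ |f|\ge|e|\})>1+6/Q.$$

An occurrence that meets $e$ and is at least as long as $e$ contains the first or the last step of $e$. Split the displayed family into $\mathcal A_t$, whose members contain the first step of $e$, and $\mathcal B_t$, whose members contain the last step but not the first. As $t$ moves forward through $e$, the families $\mathcal A_t$ decrease and the families $\mathcal B_t$ increase. Moreover, $y(\mathcal A_t)+y(\mathcal B_t)\le1$. Applying Equation 7 to these two chains yields

$$\Pr\big[e\text{ is overloaded}\ \big|\ \xi_{\omega(e)}=1\big]\le2/Q.\tag{8}$$

Set $z_e=0$ if $e$ is overloaded, and $z_e=\hat y_e/(1+6/Q)$ otherwise. At a step $t$, consider a shortest occurrence through $t$ that is not overloaded, if any exists. Every occurrence through $t$ with positive $z$-weight is at least as long as this one, so $\sum_{e\ni t}z_e\le1$. Thus Equation 3 applies.

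**Counting decisions.** Let $\hat V_i=\sum_{e\text{ in }\mathcal T_i}\hat y_e(|e|-1)$, and let $Z_i$ be the part of this sum due to overloaded occurrences. Summing the second and third LP constraints over the steps of $\mathcal T_i$ shows that $V_i\le|\mathcal T_i|$, and that option $\omega$ contributes at most $x_\omega|\mathcal T_i|$ to $V_i$. Equations 5 and 8 then give

$$\mathbb E|\hat V_i-V_i|\le|\mathcal T_i|/Q^2,\qquad\mathbb EZ_i\le2|\mathcal T_i|/Q.$$

Let $\Delta_i=6|\mathcal T_i|/Q+|\hat V_i-V_i|+Z_i\ge0$. By Equation 3,

$$M_i(S)\le|\mathcal T_i|-\frac{\hat V_i-Z_i}{1+6/Q}\le|\mathcal T_i|-V_i+\Delta_i\le M+\Delta_i.$$

We have $\mathbb E\sum_i\Delta_i\le9N/Q$. By Markov's inequality, the events $\sum_i\Delta_i>27N/Q$ and $|S|>6Q^4k$ each have probability at most $1/3$. Some outcome avoids both. □

### 4.3 RUNNING TIME AND APPROXIMATION RATIO

**Algorithm 1** ENUMERATE-AND-ROUND, with parameter $K$

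1. List all subsets of $\Omega$ of size at most $K$.
2. For each $k\in\{K+1,\dots,n\}$ and $M\in\{1,\dots,H\}$, solve $\mathrm{LP}(k,M)$. If it is feasible, add the subsets from Lemma 1 with $Q=\lceil\ln^2(a+k)\rceil$.
3. Return a listed subset of least Levin loss.

**Theorem 2.** *There is an absolute constant $C$ such that, for every integer $K\ge16$, Algorithm 1 runs in time $(n+1)^KI^{O(1)}$ and has ratio*

$$\min\big\{a^{CN\lambda(K)},\ a^H/K\big\}.$$

*Proof.* The running time follows from Lemma 1. Let $S^*$ be optimal, and put $k=|S^*|$ and $M=\max_iM_i(S^*)$. If $k\le K$, the algorithm is exact, so assume $k>K$. By Equation 2, the empty subset then has ratio $a^H/K$.

Deleting an unused option lowers the loss, so every option of $S^*$ is used and $K<k\le N$. Put $\mu=\ln(a+k)>e$. From

$$e^{\mu M}\le\mathrm{OPT}\le Na^N\le a^{2N}$$

we obtain $M\le2N(\ln a)/\mu$.

The program $\mathrm{LP}(k,M)$ is feasible. Let $S$ be the subset promised by Lemma 1, and let $\theta=\ln(6Q^4)=O(\ln\mu)$. Since $a+|S|\le e^{\mu+\theta}$ and $Q\ge\mu^2$,

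$$\mathcal L(S)\le N\exp\big((\mu+\theta)(M+27N/\mu^2)\big).$$

Dividing by $\mathrm{OPT}\ge e^{\mu M}$ gives

$$\ln\frac{\mathcal L(S)}{\mathrm{OPT}}\le\ln N+\theta M+\frac{27N(\mu+\theta)}{\mu^2}=\ln N+O\Big(N\ln a\cdot\frac{\ln\mu}{\mu}\Big).$$

Finally, $(\ln\mu)/\mu=\lambda(a+k)\le\lambda(K)$, and $\ln N=O(N\lambda(N))=O(N\lambda(K))$. □

*Proof of the upper bounds in Theorem 1.* For (b) and (c), take a constant $K$ with $C\lambda(K)\le\varepsilon$ and $1/K\le\varepsilon$.

For (a), fix $\delta\in(0,1)$ and take $K=\lceil N^\delta\rceil$. For all sufficiently large $N$,

$$CN\lambda(K)\le(C/\delta)N\lambda(N)\le F(N).$$

For the remaining, bounded values of $N$, the choice $K=\max\{16,N\}$ is exact and takes polynomial time. The ratio $a^{F(N)}$ is therefore achievable in time $2^{O(I^\delta\log I)}$ for every $\delta>0$. Composing these algorithms with a polynomial-time reduction from an NP-complete problem would give $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

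## 5 APPROXIMATING THE LEVIN LOSS IS HARD

### 5.1 INTERVALS TO OPTIONS

In all three reductions, each step has its own observation and records action 0. We specify an option by a length and a list of intervals of that length. Its policy returns action 0 on the steps of these intervals and action 1 elsewhere. The listed intervals are occurrences, and every occurrence lies in their union. If no two listed intervals overlap or are adjacent, they are exactly the occurrences.

These options have the form that DIDEC produces. Encode the observations as one-hot vectors and use one hidden ReLU neuron to copy each coordinate. Let the network choose action 0 when the sum of the hidden neurons exceeds $1/2$, and action 1 otherwise. Each policy above is obtained from this single network by masking some neurons as inactive.

### 5.2 NP-HARDNESS WITH ONE TRAJECTORY

An *agreement test* $(x,x',f,f')$ consists of two distinct variables and two partial maps from a label set $\Sigma$ to $\{0,\dots,W-1\}$. Labels $\sigma$ for $x$ and $\sigma'$ for $x'$ *pass* the test if $f(\sigma)$ and $f'(\sigma')$ are defined and equal. Appendix A derives the following lemma from the hardness of Label Cover.

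**Lemma 2.** *Consider instances with a size parameter $\nu$, at most $\nu$ labels, $k$ variables, and a list of $\nu^{O(1)}$ agreement tests. Assume that $\nu\le k\le4\nu^2$, that $\frac12\log_2\nu<W\le\log_2\nu$, and that each variable appears in at most a $4/k$ fraction of the tests. It is NP-hard to distinguish the following cases.*

- *Yes: some labeling passes every test.*
- *No: every labeling passes at most a $2/W$ fraction of the tests.*

*Proof of the lower bound in Theorem 1(a).* We reduce from Lemma 2 and encode the value of $f$ or $f'$ as the offset at which an option can start. We may assume that $\nu$ is sufficiently large in terms of $a$ and $c$, since smaller instances can be solved directly.

**Construction.** Set

$$\rho=\sqrt{W/512},\qquad b=\lceil16\log_2k\rceil,\qquad\ell=4b+W.$$

Then $b>2W+1$ and $\ell=O(\log\nu)$. The trajectory is a concatenation of $B$ blocks of $\ell$ steps, so $N=B\ell$. Each test gets $\nu^r$ blocks, where $r$ is an integer constant chosen below.

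There is a label option $(x,\sigma)$ of length $b$ for every variable and label. There are also options $\mathrm{enter}_j$ and $\mathrm{exit}_j$ for $0\le j<W$. Number the steps of each block from 0. In a block of the test $(x,x',f,f')$, we list the following intervals.

| Option | Interval |
|---|---|
| $\mathrm{enter}_j$ | $[0,\ b+j)$ |
| $(x,\sigma)$ with $f(\sigma)=j$ | $[b+j,\ 2b+j)$ |
| $(x',\sigma')$ with $f'(\sigma')=j$ | $[2b+j,\ 3b+j)$ |
| $\mathrm{exit}_j$ | $[3b+j,\ \ell)$ |

The intervals of any one option have equal lengths and are separated by gaps. They are therefore exactly its occurrences, and none crosses a block boundary.

For a subset $S$, let $\Sigma_x=\{\sigma:(x,\sigma)\in S\}$. Call a block *consistent* if some pair in $\Sigma_x\times\Sigma_{x'}$ passes its test.

Every option has length at most $b+W$, and $3(b+W)+1<\ell$. Thus a block needs at least four decisions, and if it is generated by four, then all four are option calls. The four rows of the table have disjoint ranges of starting points. The four calls must therefore follow the rows in order, with a common value of $j$. Hence a block that is not consistent needs at least five decisions.

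**Yes case.** Select the $k$ label options of a labeling that passes every test, and all $2W$ entry and exit options. Each block takes four decisions. Since $a+k+2W\le2k$,

$$\mathrm{OPT}\le N(2k)^{4B}.\tag{9}$$

**No case.** We claim that every subset $S$ satisfies

$$\mathcal L(S)\ge N(\rho k)^{4B}.\tag{10}$$

Put $s=|S|$ and $M=M_1(S)$. The average of $|\Sigma_x|+|\Sigma_{x'}|$ over the blocks is at most $4s/k$. We consider three ranges of $s$.

If $s>\rho k$, then Equation 10 follows from $M\ge4B$.

If $k/8\le s\le\rho k$, then at most a quarter of the blocks have $|\Sigma_x|+|\Sigma_{x'}|>16\rho$. Call the other blocks *light*. A light block has $|\Sigma_x||\Sigma_{x'}|\le64\rho^2=W/8$. Label each variable independently and uniformly from its list $\Sigma_x$, or arbitrarily if the list is empty. The test of a light consistent block is passed with probability at least $8/W$. No labeling passes more than a $2/W$ fraction of the tests, so at most a quarter of the blocks are light and consistent. At least half of all blocks are thus inconsistent, and $M\ge4.5B$. Since $k\ge\nu$ and $\rho^2\le\log_2\nu$, for large $\nu$ we have

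$$(a+s)^M\ge(k/8)^{4.5B}\ge(\rho k)^{4B}.$$

If $s<k/8$, then both lists are empty in at least half of the blocks. In such a block, the steps in $[b+W,3b)$ require primitive actions, and there are at least $b$ of them. Hence $(a+s)^M\ge2^{bB/2}\ge k^{8B}\ge(\rho k)^{4B}$. This proves Equation 10.

**The gap.** Equations 9 and 10 differ by the factor

$$(\rho/2)^{4B}=(W/2048)^{2N/\ell}\ge a^{c_0N\lambda(\nu)},$$

where $c_0>0$ depends only on $a$. Since $N\ge\nu^r$, for large $\nu$ we have

$$\lambda(N)\le\frac{\ln r+\ln\ln\nu}{r\ln\nu}\le\frac2r\lambda(\nu).$$

Any constant $r>2c/c_0$ makes the gap larger than $a^{cN\lambda(N)}$, and the reduction takes polynomial time. □

### 5.3 THE THRESHOLD IN THE TOTAL LENGTH

By Theorem 2, we cannot expect NP-hardness for larger exponents. We use a parameterized problem, in which the intended solution is so small that a single extra option has a noticeable cost at every decision. The next lemma is a form of a result of Karthik et al. (2019), made explicit by Karthik et al. (2024). Appendix B gives a direct proof.

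**Lemma 3.** *Given a set system and a parameter $h\ge3$, let $\kappa=\binom h2$. It is W[1]-hard to distinguish the following cases.*

- *Yes: some $\kappa$ sets cover the universe.*
- *No: every choice of at most $\kappa$ sets misses at least a $1/(4h^3)$ fraction of the universe.*

*Proof of the lower bound in Theorem 1(b).* Let $b=4h^3(\kappa+1)$, and compute an integer $R$ with $g(R)>2ab(a+\kappa)$. Build one trajectory containing $R$ blocks of length $b$ for each element of the universe. Let $B=N/b$ be the number of blocks. Each set becomes an option of length $b$, whose listed intervals are the blocks of its elements. Since $R$ and $b$ are computable from $h$, this is a parameterized reduction.

In the Yes case, $\mathrm{OPT}\le N(a+\kappa)^B$.

In the No case, consider any subset $S$. No decision covers more than $b$ steps, so $|S|>\kappa$ implies $\mathcal L(S)\ge N(a+\kappa+1)^B$. If $|S|\le\kappa$, then at least $B/(4h^3)$ blocks meet no occurrence of a selected option. These blocks require at least $(\kappa+1)B$ primitive actions, so

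$$\mathcal L(S)\ge Na^{(\kappa+1)B}\ge N(a+\kappa+1)^B.$$

The natural logarithm of the gap between the two cases is at least

$$B\ln\Big(1+\frac1{a+\kappa}\Big)\ge\frac N{2b(a+\kappa)}>\frac{N\ln a}{g(N)},$$

where the last inequality uses $N\ge R$. A polynomial-time algorithm with ratio $a^{N/g(N)}$ would distinguish the cases and give $\mathrm{FPT}=\mathrm W[1]$. □

### 5.4 THE THRESHOLD IN THE LONGEST TRAJECTORY

The reduction in the DIDEC paper turns the elements of a Set Cover instance into trajectories and its sets into options. We start from the same correspondence and add one *idle* trajectory, on which no option applies. By replicating the other trajectories, we arrange that the idle one costs little at the intended subset size and dominates the loss once that size is exceeded by a constant factor.

We use the following result of Lin et al. (2023, Theorem 12 and its proof). For every constant $\gamma>1$, it is W[2]-hard, with parameter $k$, to distinguish set systems that have a cover of size at most $k$ from those in which every cover has size greater than $\gamma k$.

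*Proof of the lower bound in Theorem 1(c).* Take $\gamma=2a$.

**Construction.** Form the disjoint union of $d=\max\{k,4a^2\}$ copies of the set system. Let $u$ be the size of the resulting universe, and let $\kappa=dk$. In the Yes case there is a cover of size at most $\kappa$. In the No case every cover has size greater than $2a\kappa$.

Compute an integer $H_0\ge2$ with $\min\{a^{H_0},g(H_0)\}>2(a+\kappa+1)$, and set

$$H=\max\{H_0,\lceil2\log_du\rceil\},\qquad R=\lceil(a+\kappa)^H/u\rceil.$$

Since $(a+\kappa)^H\ge d^H\ge u$,

$$(a+\kappa)^H\le Ru\le2(a+\kappa)^H.\tag{11}$$

Create $R$ trajectories for each element and one idle trajectory, all of length $H$. Each set becomes an option of length $H$ whose occurrences are the trajectories of its elements. As $a+\kappa\le d^3$, we have $Ru\le2d^{3H}\le2d^{3H_0}+2d^3u^6$. Both $d$ and $H_0$ are computable from $k$, so this is a parameterized reduction.

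If $S$ has $s$ options and leaves $z$ elements uncovered, then

$$\mathcal L(S)/H=R(u-z)(a+s)+(Rz+1)(a+s)^H.$$

**Yes case.** A cover has $z=0$ and $s\le\kappa$. By Equation 11, $\mathrm{OPT}/H\le Ru(a+\kappa+1)$.

**No case.** We claim that $\mathcal L(S)/H\ge Ru\,a^H/2$ for every $S$.

If $s<d/2$, then at least half of the copies contain no selected set. Thus $z\ge u/2$, and the claim follows.

If $d/2\le s\le2a\kappa$, then $z\ge1$. Since $d/2\ge a\sqrt d$,

$$\mathcal L(S)/H\ge R(d/2)^H\ge Ra^Hd^{H/2}\ge Ru\,a^H.$$

If $s>2a\kappa$, then $a+s\ge a(a+\kappa)$. By Equation 11, the idle trajectory alone contributes at least $a^H(a+\kappa)^H\ge Ru\,a^H/2$ to $\mathcal L(S)/H$.

**The gap.** The two cases differ by a factor of at least

$$\frac{a^H}{2(a+\kappa+1)}>\max\Big\{1,\frac{a^H}{g(H)}\Big\}.$$

A polynomial-time algorithm with ratio $a^H/g(H)$ would distinguish them and give $\mathrm{FPT}=\mathrm W[2]$. This completes the proof of Theorem 1. □

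## 6 RELATED WORK

**Option Selection** The closest earlier result is the NP-hardness of exact LLSS (Anonymous, n.d.), which uses trajectories of length two and a growing action set. We know of no earlier approximation guarantee or inapproximability bound for LLSS. Jinnai et al. (2019) prove hardness and approximation results for a different objective, the number of iterations needed for planning. Li et al. (2024) analyze when adding skills helps or harms learning and exploration.

**Vocabulary Selection** Tokenization also selects reusable pieces that shorten sequences. It is NP-complete (Whittington et al., 2024), even over a binary alphabet (Kastreva et al., 2025). Bastan et al. (2026) prove $N^{1-\varepsilon}$ inapproximability of the token count and give a bicriteria algorithm whose factors grow with the text length. These problems impose a vocabulary budget, while LLSS charges for the subset size at every decision. Linear programs related to ours appear in Paskov et al. (2015) and Tempus et al. (2026).

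**Rounding** Lemma 1 follows the scheme of randomized rounding with alteration. Discarding an item only on account of items at least as large is an idea used by Bansal et al. (2012). Controlling a chain through its quantiles is the argument of the Glivenko–Cantelli theorem, and the polynomial sample space is the standard one for limited independence (Joffe, 1974).

**Hardness of Approximation** Our reductions rely on the Label Cover theorem of Dinur & Steurer (2014), which builds on Moshkovitz & Raz (2010), and on the parameterized gaps of Karthik et al. (2019) and Lin et al. (2023). Decoding short lists by choosing random labels is standard in covering reductions (Lund & Yannakakis, 1994). Treating a constraint as a choice among pairs of selected labels is familiar from monotone satisfying assignment (Alekhnovich et al., 2001).

## 7 CONCLUSIONS

In this work we strengthened the NP-hardness of Levin loss subset selection to matching upper and lower bounds on approximation, for every fixed number $a\ge2$ of primitive actions. Under the assumptions stated in Theorem 1, NP-hardness extends to exponents of order $N\log\log N/\log N$ and no further, and the polynomial-time thresholds are $a^{\Theta(N)}$ and $\Theta(a^H)$. These are worst-case results, and they are compatible with greedy search and hill climbing performing well in practice. They imply that a strong guarantee for an efficient selection procedure must rest on additional structure in the trajectories or the options.

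## REFERENCES

Michael Alekhnovich, Samuel R. Buss, Shlomo Moran, and Toniann Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1):171–191, 2001.

Mahdi Alikhasi and Levi H. S. Lelis. Unveiling options with neural network decomposition. In *International Conference on Learning Representations*, 2024. arXiv:2410.11262.

Anonymous. Option discovery via differentiable neural decomposition. Manuscript under double-blind review, n.d.

Nikhil Bansal, Nitish Korula, Viswanath Nagarajan, and Aravind Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8(24):533–565, 2012.

Atieh Bastan, Xiaoling He, A. Pavan, and N. V. Vinodchandran. Tokenization: Hardness and bicriteria approximation algorithms. arXiv:2611.15074, 2026.

J. Lawrence Carter and Mark N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154, 1979.

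Irit Dinur and David Steurer. Analytical approach to parallel repetition. In *Symposium on Theory of Computing*, 2014. Numbering follows arXiv:1305.1979.

Michael R. Fellows, Danny Hermelin, Frances Rosamond, and Stéphane Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410(1):53–61, 2009.

Yuu Jinnai, David Abel, D. Ellis Hershkowitz, Michael Littman, and George Konidaris. Finding options that minimize planning time. In *International Conference on Machine Learning*, 2019.

Anatole Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2(1):161–162, 1974.

Karthik C. S., Bundit Laekhanukit, and Pasin Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019.

Karthik C. S., Euiwoong Lee, and Pasin Manurangsi. On equivalence of parameterized inapproximability of $k$-median, $k$-max-coverage, and 2-CSP. arXiv:2407.08917, 2024.

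Violeta Kastreva, Philip Whittington, Dennis Komm, and Tiago Pimentel. Tokenisation over bounded alphabets is hard. arXiv:2511.15709, 2025.

Zhening Li, Gabriel Poesia, and Armando Solar-Lezama. When do skills help reinforcement learning? A theoretical analysis of temporal abstractions. arXiv:2406.07897, 2024.

Bingkai Lin, Xuandi Ren, Yican Sun, and Xiuhan Wang. Constant approximating parameterized $k$-SetCover is W[2]-hard. In *Symposium on Discrete Algorithms*, 2023. Numbering follows arXiv:2202.04377.

Carsten Lund and Mihalis Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

Dana Moshkovitz and Ran Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

Laurent Orseau, Levi H. S. Lelis, Tor Lattimore, and Théophane Weber. Single-agent policy tree search with guarantees. In *Neural Information Processing Systems*, 2018.

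Hristo S. Paskov, John C. Mitchell, and Trevor J. Hastie. Data representation and compression using linear-programming approximations. arXiv:1511.06606, 2015.

Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

Richard S. Sutton, Doina Precup, and Satinder Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112(1–2):181–211, 1999.

Jan Tempus, Philip Whittington, Craig W. Schmidt, Dennis Komm, and Tiago Pimentel. Tokenisation via convex relaxations. arXiv:2605.22821, 2026.

Philip Whittington, Gregor Bachmann, and Tiago Pimentel. Tokenisation is NP-complete. arXiv:2412.15210, 2024.

## A LABEL COVER TO AGREEMENT TESTS

In this section, we prove Lemma 2.

**Definition 2** (Label Cover)**.** *An instance is a bipartite multigraph with edge set $E$, a label set $\Sigma$, and a partial map $\varphi_e$ from $\Sigma$ to $\Sigma$ for each edge $e=(u,v)$. A labeling $\sigma$ of the vertices satisfies $e$ if $\varphi_e(\sigma_u)=\sigma_v$. The value of the instance is the largest fraction of edges that one labeling satisfies.*

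Dinur & Steurer (2014, Corollary 1.4) prove the following for every constant $c'>0$. For instances of size $\nu$ with at most $\nu$ labels, it is NP-hard to distinguish value 1 from value at most $(\log\nu)^{-c'}$.

Their definition permits edge weights $w_e$, which we normalize to sum to one. Replacing each edge by $\lfloor2|E|w_e\rfloor$ unweighted copies leaves between $|E|$ and $2|E|$ edges, preserves value 1, and at most doubles the value. Take $c'=2$ and double $\nu$. It is then NP-hard to distinguish value 1 from value at most $1/\log_2\nu$, on unweighted instances with at most $\nu$ edges, at most $\nu$ labels, and no isolated vertices.

*Proof of Lemma 2.* We copy vertices to balance their degrees, and hash labels to shrink their range.

For each vertex $v$, let $d_v$ be the least power of two that is at least $\nu\deg(v)$, and let $D=\max_vd_v$. The variables are the pairs $(v,\alpha)$ with $0\le\alpha<d_v$. Their number satisfies $2\nu|E|\le k\le4\nu|E|$, so $\nu\le k\le4\nu^2$.

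Let $W$ be the power of two in $(\frac12\log_2\nu,\log_2\nu]$. Identify $\Sigma$ with a subset of a field $\mathbb F$ of characteristic two with $\nu\le|\mathbb F|<2\nu$. For $\gamma\in\mathbb F$, let $\psi_\gamma(\sigma)$ be the first $\log_2W$ coordinates of $\gamma\sigma$ in a fixed basis over $\mathbb F_2$, read as an integer. This is a standard universal hash family in the sense of Carter & Wegman (1979). If $\sigma\ne\sigma'$, then $\gamma(\sigma-\sigma')$ is uniform for uniform $\gamma$, so $\psi_\gamma(\sigma)=\psi_\gamma(\sigma')$ with probability $1/W$.

For each edge $e=(u,v)$, each $\alpha,\beta\in\{0,\dots,D-1\}$, and each $\gamma\in\mathbb F$, create the test

$$\big((u,\alpha\bmod d_u),\ (v,\beta\bmod d_v),\ \psi_\gamma\circ\varphi_e,\ \psi_\gamma\big).$$

There are $\nu^{O(1)}$ tests. Since $d_v$ divides $D$, each copy of $v$ appears in a fraction

$$\frac{\deg(v)}{|E|\,d_v}\le\frac1{\nu|E|}\le\frac4k$$

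of them.

If the value is 1, giving every copy the label of its vertex passes all tests. Suppose that the value is at most $1/\log_2\nu\le1/W$, and fix a labeling of the variables. Give each vertex the label of an independently and uniformly chosen copy. The expected fraction of satisfied edges equals the fraction of triples $(e,\alpha,\beta)$ whose two labels satisfy $e$. This fraction is therefore at most $1/W$. For any other triple, the test is passed for at most a $1/W$ fraction of the choices of $\gamma$. In total, at most a $2/W$ fraction of the tests are passed. □

## B CLIQUE TO COVERAGE

*Proof of Lemma 3.* We reduce from Multicolored Clique, which is W[1]-hard with parameter $h$ (Fellows et al., 2009). The input is a graph whose vertex set $V$ is partitioned into independent sets $V_1,\dots,V_h$. The question is whether it has a clique with one vertex in each part.

Identify the vertices with distinct nonzero vectors of $\mathbb F_2^r$, where $|V|<2^r\le2|V|$. For each $z\in\mathbb F_2^r$, the universe has an element $(\{i,j\},z)$ for every pair of distinct indices, and an element $(i,j,l,z)$ for every ordered triple of distinct indices. Its size is at most $h^32^r$. There is one set for each edge of the graph, defined as follows.

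- The element $(\{i,j\},z)$ is covered by all edges between $V_i$ and $V_j$.
- The element $(i,j,l,z)$ is covered by an edge between $V_i$ and $V_j$ if its endpoint $v\in V_i$ has $\langle z,v\rangle=0$. It is covered by an edge between $V_i$ and $V_l$ if its endpoint $v'\in V_i$ has $\langle z,v'\rangle=1$.

The $\kappa=\binom h2$ edges of a multicolored clique cover every element.

Suppose there is no such clique, and choose at most $\kappa$ edges. If no chosen edge joins $V_i$ and $V_j$ for some pair of parts, then the $2^r$ elements $(\{i,j\},z)$ are missed. Otherwise, exactly one edge is chosen for each pair. These edges do not form a clique, so there are distinct $i,j,l$ such that the edges chosen for $\{i,j\}$ and $\{i,l\}$ have different endpoints $v,v'\in V_i$. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence a quarter of the vectors $z$ satisfy $\langle z,v\rangle=1$ and $\langle z,v'\rangle=0$, and for these the element $(i,j,l,z)$ is missed.

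In both cases at least $2^r/4$ elements are missed, which is at least a $1/(4h^3)$ fraction of the universe. □
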